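\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\e{\varepsilon}\def\d{\delta}\def\a{\alpha}\def\t{\theta}\def\s{\sigma}
\def\w{\widehat}\def\ww{\widetilde}\def\ls{\lesssim}
\def\CC{{\cal A}}\def\X{{\cal X}}\def\M{{\cal M}}\def\GG{{\cal G}}\def\BB{{\cal B}}
\def\ZZ{{\mathbb Z}}\def\TT{{\mathbb T}}
\def\Re{{\rm Re\,}}\def\dist{{\rm dist}}

\title{Exact asymptotics of the minimax prediction error for bounded signals with a regular single point spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper finds the asymptotics of the least worst-case prediction error for signals from $\ell_\infty$ whose spectrum degenerates at one point. The signals are outputs of a filter $W$ with inputs bounded by one. The function $W$ is even and positive away from its zero, and $\log W$ is analytic there, with a non-integrable singularity of at most power growth. Suppose that $n$ past values are observed with errors at most $\d$, and let $\s$ be the classical root mean square prediction error from $n$ values for the spectral density $W^2+\d^2$. It is shown that the minimax one-step error is $(2+o(1))\,\s\sqrt{\log(1/\s)}$ as $n\to\infty$ and $\d\to0$. The constant $2$ does not depend on $W$, and it is attained by linear predictors. The asymptotics are also found for every fixed horizon.
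\end{abstract}

\section{Introduction}
A signal can be predicted from its past if its spectrum vanishes fast enough at one frequency. For stationary random sequences and the mean square error, this follows from the Szeg\H o--Kolmogorov theorem. For arbitrary bounded sequences and the uniform error, it is the subject of the prediction theorem of Dokuchaev \cite[Theorem 4]{D23}. That theorem concerns a degeneracy of the form $\exp(-c|e^{i\omega}-e^{i\w\omega}|^{-q})$ with $q>1$. It states that certain causal filters from \cite{D12}, applied to the entire noiseless past, predict one step ahead with an arbitrarily small error. A version for continuous time signals of slow growth is given in \cite{D24}. These results do not determine the accuracy that can be reached from finitely many observations or from inexact ones.

More is known about the mean square error. Its asymptotics for particular deep zeros were obtained by Rosenblatt \cite{R} and extended by Babayan, Ginovyan and Taqqu \cite{BGT}. Borichev, Kononova and Sodin \cite{BKS} found the order of its logarithm for wide classes of weights. For bounded signals, the $L_2$ norm in Szeg\H o's minimum problem is replaced by the norm of the Wiener algebra, and the problem is no longer solved by an orthogonal projection. Qualitative analogues of Szeg\H o's theorem in other spaces of regular functions can be found in \cite{Mak,AEKR}. We are not aware of earlier results giving the exact order of the minimum in the Wiener algebra for a deep zero.

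The present paper finds this order together with the exact constant (Section \ref{SecM}). The result covers any combination of long memory and small noise, any fixed horizon, and all predictors, including nonlinear ones. It holds for even degeneracies with an analyticity property stated in Definition \ref{def1}. These include the degeneracies of \cite{D23}, as well as the endpoint $q=1$; see Section \ref{SecA}. Section \ref{SecP} contains the proofs.

Several ideas used below are known. The square root growth of the Wiener norm of an oscillating exponential goes back to Kahane, and Girard \cite{G} computed the constant for powers of a Blaschke factor. Duality and stationary phase were applied to Sch\"affer's problem by Szehr and Zarouf \cite{SZ}, and with an optimized polynomial factor by Houache, Szehr and Zarouf \cite{HSZ}. In our problem, optimizing a fixed polynomial factor gives the constant $\sqrt\pi$ from below and $4/\sqrt\pi$ from above. We close this gap using oscillating corrections and a reciprocity law for an $L_1$ approximation problem (Proposition \ref{propN}).

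\subsection*{Some notations}
Functions on the unit circle $\TT$ are regarded as functions of $z=e^{i\t}$ or of $\t$. Let $d(\t):=\dist(\t,2\pi\ZZ)$; when we write $|\t|$, we take $\t\in[-\pi,\pi]$. The mean over $\TT$ is denoted by $\langle F\rangle$. The norms $\|\cdot\|_p$, the Fourier coefficients $\w F(k)$, and convolutions on $\TT$ refer to this mean. Let $\GG(F):=\exp\langle\log F\rangle$. Functions given on $(0,\pi)$ are extended evenly in these means. Let
\[
\|F\|_\CC:=\sum_k|\w F(k)|,\qquad \|F\|_*:=\sup_k|\w F(k)|,
\]
and let $\CC$ be the Wiener algebra of all $F$ with $\|F\|_\CC<\infty$. For $F\in\CC$ and $y\in\ell_\infty$, we set $(F\star y)(t):=\sum_k\w F(k)y(t-k)$. We write $X\ls Y$ for $X\le CY$. We will use the inequality $\|FG\|_*\le\|F\|_\CC\|G\|_*$ and Carlson's inequality
\begin{equation}\label{Car}
\|F\|_\CC\ls\|F\|_2+\|F\|_2^{1/2}\|F'\|_2^{1/2}.
\end{equation}

\section{The minimax prediction error}\label{SecM}
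\begin{definition}\label{def1}
An even function $W\in\CC$ is called admissible if $W=e^{-H}$ on $(0,2\pi)$, where $H$ is real and satisfies the following conditions.
\begin{itemize}
\item[(i)] $\langle H\rangle=+\infty$.
\item[(ii)] There are $\kappa\in(0,1)$, $q_0\ge1$ and $C$ such that, for each $\t\in(0,2\pi)$, the function $H$ extends holomorphically to the disc $|\zeta-\t|<\kappa d(\t)$, and $|H|\le Cd(\t)^{-q_0}$ in this disc.
\end{itemize}
The corresponding class of signals is $\X_W:=\{W\star y:\ \|y\|_{\ell_\infty}\le1\}$.
\end{definition}
The zero of $W$ is at $\t=0$. Multiplication of the signals by $e^{i\w\omega t}$ moves it to any other frequency and does not affect the errors.

Let $\tau\ge1$ be an integer, $n\in\{1,2,\dots,\infty\}$, and $\d\in[0,1]$, with $(n,\d)\ne(\infty,0)$. The minimax error for horizon $\tau$, memory $n$ and noise level $\d$ is
\[
E_\tau(n,\d):=\inf_\Lambda\ \sup\left\{\left|x(\tau)-\Lambda\big(v|_{-n<t\le0}\big)\right|:\ x\in\X_W,\ \|v-x\|_{\ell_\infty}\le\d\right\}.
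\]
The infimum is over all mappings $\Lambda$. Since $\X_W$ is shift invariant, the error bound of a predictor holds uniformly in time. Further, let
\[
w:=W^2+\d^2,\qquad \s=\s(n,\d):=\inf_P\langle|P|^2w\rangle^{1/2},\qquad L=L(n,\d):=\log(1/\s),
\]
where $P$ runs over polynomials of degree at most $n$ with $P(0)=1$. Thus $\s$ is the one-step root mean square error for a stationary sequence with spectral density $w$.

We recall Szeg\H o's theorem \cite[Chapter 2]{S}: for an integrable $V\ge0$ and $j=1,2$, the infimum of $\langle|P|^jV\rangle$ over all polynomials with $P(0)=1$ equals $\GG(V)$. It implies that $\s(n,\d)\ge\s(\infty,\d)=\GG(w)^{1/2}\ge\d$, and that $L\to\infty$ as $n\to\infty$ and $\d\to0$.

\begin{theorem}\label{Th1}
Let $W$ be admissible, and let $\tau$ be fixed. As $n\to\infty$ and $\d\to0$ in any manner, including the cases $\d=0$ and $n=\infty$,
\[
E_\tau(n,\d)=(2+o(1))\,\frac{(2L)^{\tau-1}}{(\tau-1)!}\,\sqrt L\,e^{-L}.
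\]
In particular, $E_1(n,\d)\sim2\s\sqrt{\log(1/\s)}$. These asymptotics are attained by linear causal predictors with finitely many non-zero coefficients.
\end{theorem}

The constant $2$ comes from the following approximation problem. For $\t\in(0,\pi)$, let
\[
\M(\t):=\{m\ge3\hbox{ odd}:\ 0<d(m\t)<\t\},\qquad
N(\t):=\inf\Big\|2\cos\a+\sum_{m\in\M(\t)}\beta_m\cos m\a\Big\|_1 .
\]
The infimum is over finite sums with real coefficients, and the norm is taken in $\a$. Testing against $\cos\a$, and taking the empty sum, we get $1\le N\le4/\pi$.

\begin{proposition}\label{propN}
If $\t/\pi$ is irrational, then $N(\t)N(\pi-\t)=4/\pi$. Hence $\GG(N)=2/\sqrt\pi$.
\end{proposition}

\section{Applications for exponential spectrum degeneracy}\label{SecA}
Let $c>0$, $q\ge1$, and $W_{c,q}:=\exp(-c|1-z|^{-q})$. This function is admissible, since it is smooth and $|1-z|=2\sin(\t/2)$ on $(0,2\pi)$. Up to a shift of frequency, Theorem 4 in \cite{D23} is stated for $q>1$ and for the set
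\[
\BB:=\Big\{x\in\ell_\infty:\ \sup_{0<\nu<1}\|G_\nu\star x\|_{\ell_\infty}\le1\Big\},\qquad G_\nu:=\exp\frac{c}{|1-z|^q+\nu}.
\]
\begin{proposition}\label{propB}
For $W=W_{c,q}$, there is $C=C(c,q)$ such that $\BB\subset\X_W\subset C\BB$.
\end{proposition}
Therefore, the upper bound of Theorem \ref{Th1} holds for $\BB$ with the same constant, and the lower bound holds for $\BB$ up to the factor $1/C$.

When the entire past is observed with noise, the asymptotics are explicit.
\begin{corollary}\label{cor}
Let $W=W_{c,q}$ and $\lambda:=\log(1/\d)\to\infty$. Then
\[
L(\infty,\d)=\frac1\pi\int_0^\pi\min\{c(2\sin(\t/2))^{-q},\lambda\}\,d\t+o(1).
\]
In particular,
\[
E_1(\infty,\d)\sim\begin{cases}
2\left(\frac c\pi\log\lambda\right)^{1/2}\left(\frac{c}{4e\lambda}\right)^{c/\pi},&q=1,\\[4pt]
\left(\frac8\pi\right)^{1/2}(c\lambda)^{1/4}\exp\left(-\frac2\pi\sqrt{c\lambda}\right),&q=2.
\end{cases}
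\]
\end{corollary}

For exact observations and $W=W_{c,q}$, Corollary 15 in \cite{BKS} states that $L(n,0)\asymp\log n$ if $q=1$, and $L(n,0)\asymp n^{(q-1)/(q+1)}$ if $q>1$. By Theorem \ref{Th1}, $\log(1/E_\tau(n,0))$ has the same order. The ratio $E_1(n,0)/\s(n,0)$ grows like $\sqrt{\log n}$ and $n^{(q-1)/(2q+2)}$, respectively.

\section{Proofs}\label{SecP}
\subsection{The reciprocity law}
The choice of zeros in the next proof is suggested by the quasicrystal sets used in sampling theory; see \cite{KL}.

{\em Proof of Proposition \ref{propN}}. For odd $m$, we have
\begin{equation}\label{odd}
d(m(\pi-\t))=\pi-d(m\t).
\end{equation}
Hence $\M(\t)$ and $\M(\pi-\t)$ are disjoint. The convolution of two competitors for $N(\t)$ and $N(\pi-\t)$ is therefore $2\cos\a$, and $N(\t)N(\pi-\t)\ge\|2\cos\|_1=4/\pi$.

For the opposite inequality, consider first $\t=\pi a/b$ with coprime integers $0<a<b$. Let $\a_j:=\a_0+j\t$, where $\a_0:=\pi(b-a-1)/(2b)$, and let
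\[
\Sigma:=\{j\in\ZZ:\ \dist(\a_j,\pi/2+\pi\ZZ)<\t/2\}.
\]
This distance never equals $\t/2$. Thus each point of $\pi/2+\pi\ZZ$ contributes exactly one element of $\Sigma$. The set $\Sigma$ has period $b$, with $a$ elements in a period. The function
\[
\Pi(x):=\prod_{l\in\Sigma\cap[0,b)}\sin\frac{\pi(x-l)}b
\]
changes sign exactly at the points of $\Sigma$. Between two indices outside $\Sigma$, the number of these points equals the number of zeros of the cosine passed by $\a_j$. Hence $\Pi(j)\cos\a_j$ has the same sign for all $j\notin\Sigma$.

For $0\le j<b$, place the mass $|\Pi(j)|$ at the representative of $\a_j$ modulo $\pi$ in $[-\pi/2,\pi/2)$, and normalize. We obtain a probability measure $\rho_\t$ on the points $-\a_0,-\a_0+\pi/b,\dots,\a_0$. By the sign property, for odd $m$,
\[
\w\rho_\t(m):=\int e^{-im\a}d\rho_\t(\a)={\rm const}\cdot\sum_{j=0}^{b-1}\Pi(j)e^{-im\a_j}.
\]
The function $\Pi(j)$ is a combination of $e^{i\pi kj/b}$ with $|k|\le a$ and $k\equiv a\pmod 2$. The sum vanishes unless $ma\equiv k\pmod{2b}$ for one of these $k$. So
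\begin{equation}\label{van}
\w\rho_\t(m)=0\quad\hbox{for odd $m$ with $d(m\t)>\t$}.
\end{equation}
We replace $\rho_\t$ by its even part, which has the same properties.

The measure $\rho_\t*\rho_{\pi-\t}$ is carried by the points $-\pi/2+\pi k/b$, $1\le k\le b-1$; let $\gamma_k$ be its masses. By (\ref{odd}) and (\ref{van}), its Fourier coefficients vanish for odd $m$ with $d(m\t)\ne\t$, that is, for odd $m\not\equiv\pm1\pmod{2b}$. This prescribes $b-2$ distinct zeros of the polynomial $\sum\gamma_kx^{k-1}$ and determines it up to a factor. The masses $\sin(\pi k/b)$ give the same zeros. Therefore
\[
\w\rho_\t(1)\,\w\rho_{\pi-\t}(1)=\frac{\sum_k\sin^2(\pi k/b)}{\sum_k\sin(\pi k/b)}=\frac b2\tan\frac\pi{2b}.
\]

Now let $\t/\pi$ be irrational. Approximate it by rationals and take weak limits along a subsequence. We get even probability measures $\rho_\t$ and $\rho_{\pi-\t}$ that satisfy (\ref{van}) and its analogue for $\pi-\t$. Their first Fourier coefficients are positive, with product $\pi/4$. Every odd $m\ge3$ not covered by (\ref{van}) belongs to $\M(\t)$. Hence the Fej\'er means of $(\rho_\t-\rho_\t(\cdot+\pi))/(2\w\rho_\t(1))$ are competitors for $N(\t)$, and $N(\t)\le1/\w\rho_\t(1)$. The same holds for $\pi-\t$, which completes the proof. $\Box$

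\subsection{The mean square predictor}
Until the last step of the proof of Theorem \ref{Th1}, $n$ is finite and large. Constants may depend on $W$ and on other fixed data, but not on $n$ or $\d$. Limits refer to $n\to\infty$ and $\d\to0$.

Let $Q:=q_0+1$. By Cauchy's estimate, there is a small $\kappa_1>0$ such that $|H(\zeta)-H(\t)|\le1/10$ for $|\zeta-\t|\le\kappa_1d(\t)^Q$. Consequently,
\begin{equation}\label{reg}
\left|\frac{w(\zeta)}{w(\t)}-1\right|\le\frac14\quad\hbox{if }|\zeta-\t|\le\kappa_1d(\t)^Q,\qquad e^{-Cd(\t)^{-Q}}\le w(\t)\le C.
\end{equation}
We also have $|W'|\ls d^{-Q}W$, and $|(\log w)^{(j)}|\ls d^{-(j+1)Q}$ for each $j\ge0$.

Let $\s\varphi$ be the polynomial at which $\s(n,\d)$ is attained. Its coefficients are real since $w$ is even. It is classical that it has no zeros in the closed unit disc \cite[Section 1.7]{S}. Let $\psi(z):=z^{n+1}\varphi(1/z)$. Then $\Theta:=\psi/\varphi$ is a Blaschke product with $\Theta(0)=0$. By orthogonality, $\w{\varphi w}(k)=0$ for $1\le k\le n$, and $\w{\varphi w}(0)=\s$. Hence
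\begin{equation}\label{AB}
\varphi w=A(1/z)+z^{n+1}B(z),\qquad \psi w=B(1/z)+z^{n+1}A(z)\qquad\hbox{on }\TT .
\end{equation}
Here $A$ and $B$ belong to the Hardy space $H^2$ of the disc, have real coefficients, and satisfy $A(0)=\s$ and $\|A\|_2\le\|\varphi w\|_2\ls1$. They are Cauchy integrals of functions that are real analytic on $\TT\setminus\{1\}$, so they extend holomorphically across this arc. Let $f:=B/A$.

The first lemma is a form of standard identities for orthogonal polynomials and Schur iterates; see \cite{Kh,S}.
\begin{lemma}\label{L1}
The function $A$ is outer, and $\varphi A-\psi B=1$. In the disc, $|f|\le1$ and $1/2\le|\varphi A|\le2/(1-|z|)$. On $\TT$, $|A|^2(1-|f|^2)=w$. Finally, $\s(n+1,\d)^2=\s^2(1-f(0)^2)$.
\end{lemma}
{\em Proof}. By (\ref{AB}), $(\varphi A-\psi B)w=|A|^2-|B|^2$ on $\TT$. Thus $\varphi A-\psi B\in H^2$ is real on $\TT$, and so it equals its value $1$ at the origin. It follows that $|A|^2-|B|^2=w$ and $|\varphi A-1|\le|\varphi A|$ on $\TT$. Hence $\Re(\varphi A)\ge1/2$ on $\TT$ and in the disc. Together with $(\varphi A)(0)=1$, this gives the bounds for $\varphi A$ and shows that $A$ is outer. Smirnov's maximum principle gives $|f|\le1$. By (\ref{AB}), $(\varphi-f(0)\psi)w$ has zero coefficients at $1,\dots,n+1$, and its mean is $\s(1-f(0)^2)$. This gives the last identity. $\Box$

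\medskip
Fix $\e:=1/(2Q+4)$ and an integer $K\ge24/\e$, and let $r:=n^{-\e}$. The next lemma is a quantitative version, for our weights, of Rakhmanov's theorem that $f(0)\to0$. The comparison of $f(1/z)$ with $\Theta(z)$ follows the idea of reflectionless limits \cite{Rem}.
\begin{lemma}\label{L2}
For large $n$, uniformly in $\d\in[0,1]$, we have $|f(0)|\ls r$, and $|f^{(j)}(e^{i\t})|\ls r|\t|^{-j-1}$ for $|\t|\ge20r$ and each $j\ge0$. There is a polynomial $T$ of degree less than $K$ such that $\|(1-z)^Kf-T\|_\infty\ls r^K$.
\end{lemma}
{\em Proof}. Write $z=e^{i\t-h}$, where $r\le\t\le2\pi-r$ and $0\le h\le h_0:=r^{Q+2}$. Let $M$ denote any bound of the form $\exp(Cr^{-Q})$. By (\ref{reg}), $w$ is holomorphic on this rectangle and $|1/w|\le M$. Note that $r/h_0=r^{-Q-1}$ and $nh_0=r^{-Q-2}$.

We use the following form of the maximum principle. Suppose that a continuous subharmonic function on $[\t_-,\t_+]\times[0,h_0]$ is at most $0$ on the horizontal sides and at most $M$ on the vertical sides. Then it is majorized by
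\[
2M\cos(h/h_0-1/2)\big(e^{-(\t-\t_-)/h_0}+e^{-(\t_+-\t)/h_0}\big).
\]
Hence it is at most $1/4$ at distance $r$ or more from the vertical sides.

The radial maximal function of $A$ is even and bounded in $L_2$. So there are $\t_1\in[r,2r]$ and $\t_2\in[3r,4r]$ such that $|A|^2\ls1/r$ on the radii with arguments $\pm\t_1,\pm\t_2$. Also, $|A|^2\ls1/h_0$ for $h=h_0$. Recall that $|B|\le|A|$ and $|1/\varphi|\le2|A|$.

Let $Y:=1-z^{n+1}B/(\varphi w)$. For $h=0$, we have $Y=(1+z^{n+1}B/\overline A)^{-1}$, so $\Re Y\ge1/2$. For $h=h_0$, we have $|Y-1|\le Me^{-nh_0}\le1/2$. On the sides $\t=\t_1$ and $\t=2\pi-\t_1$, we have $|Y|\le M$. The principle above gives $\Re Y\ge1/4$ for $3r\le\t\le2\pi-3r$.

Formulae (\ref{AB}) continue $A(1/z)=\varphi wY$ and $B(1/z)$ into this rectangle. Hence $f(1/z)$ continues holomorphically there, and Lemma \ref{L1} gives
\[
f(1/z)-\Theta(z)=-\frac{z^{n+1}}{\varphi^2wY}.
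\]
The right hand side has modulus at most $e^{-1/r}$ for $h=h_0$, and at most $M$ for $\t=\t_2$ and $\t=2\pi-\t_2$. Applying the same principle to $|f(1/z)|-2$, we get $|f(1/z)|\le3$ for $5r\le\t\le2\pi-5r$.

Apply Cauchy's formula for $f$ on the contour formed by the arc $\{|\zeta|=e^{h_0},\ |\arg\zeta|\ge5r\}$, the arc $\{|\zeta|=1-r,\ |\arg\zeta|\le5r\}$, and the two radial segments joining them. Subtract the Cauchy integral of $\Theta(1/\zeta)$ over the circle $|\zeta|=e^{h_0}$, which vanishes inside that circle. For $z=0$, and for $z=e^{i\t}$ with $|\t|\ge20r$, we obtain
\[
f(z)=\int\frac{d\nu(\zeta)}{\zeta-z}+f_1(z).
\]
Here $\nu$ is a measure of total variation $O(r)$ carried by $\{|\zeta-1|\le7r\}$. The term $f_1$ comes from the long arc, and $|f_1^{(j)}|\ls e^{-1/r}h_0^{-j-1}$ in the closed unit disc. The bounds for $f$ follow. Let
\[
T(z):=\int\frac{(1-z)^K-(1-\zeta)^K}{\zeta-z}\,d\nu(\zeta).
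\]
For $|\t|\ge20r$, we have $(1-z)^Kf-T=\int(1-\zeta)^K(\zeta-z)^{-1}d\nu+(1-z)^Kf_1=O(r^K)$. For $|\t|\le20r$, both $(1-z)^Kf$ and $T$ are $O(r^K)$. $\Box$

\medskip
Since $L(n,\d)\le L(n,0)<\infty$ for each $n$, Lemmas \ref{L1} and \ref{L2} give
\begin{equation}\label{slow}
0\le L(n+1,\d)-L(n,\d)\ls n^{-2\e},\qquad L\ls n^{1-2\e}.
\end{equation}
Thus a bounded change of $n$ changes $L$ by $o(1)$, and a change of $n$ by $O(L)$ changes $L$ by $o(L)$.

We now modify $\varphi$ so that its product with $W$ is essentially a single oscillating exponential. Let
\[
R:=(1-z)^K\big((1-z)^K\varphi-T\psi\big),\qquad \Phi(\t):=\cot(\t/2).
\]
The polynomial $R$ has degree at most $n+2K$. Below, $\mu$ stands either for $W$ or for the constant $\d$.
\begin{lemma}\label{L3}
\begin{itemize}
\item[(i)] We have $\|R\mu-\Xi_\mu\|_\CC\ls n^{-2}$, where $\Xi_\mu=(1-z)^{2K}a_\mu e^{i\Psi}$ and $|\Xi_\mu'|\ls L$. The functions $a_\mu$ are smooth, even, and zero near $\t=0$. They satisfy $0\le a_\mu\le1$, $|a_\mu'|\ls|\t|^{-2Q}$, and $a_\d=\d a_W/W$. The phase $\Psi$ is real and odd.
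\item[(ii)] On compact subsets of $\TT\setminus\{1\}$, we have $a_W\to1$ and $\Psi/L\to\Phi$ with all derivatives. Moreover, $|\Psi''(\t)|\gtrsim L\,\dist(\t,\pi\ZZ)$ if $\dist(\t,\pi\ZZ)\ge L^{-\e/24}$.
\item[(iii)] For each fixed $j\ge0$, $\w A(j)\sim\s(-2L)^j/j!$. The function $RA$ equals $1$ at the origin, and each of its Taylor coefficients is $O(1)$.
\item[(iv)] We have $z^{-2K}Rw=(AF)(1/z)+F_1(z)$, where $F\in H^\infty$, $F(0)=1$, $\|F\|_\infty\ls1$, and $F_1$ has only frequencies greater than $n-2K$.
\end{itemize}
\end{lemma}
{\em Proof}. Let $\ell:=-\log|A|$ on $\TT$, and let $\Psi$ be its conjugate function. Then $1/A=e^{\ell+i\Psi}$ and $\langle\ell\rangle=L$. Since $\|A\|_2\ls1$, we have $\|\ell\|_1\le L+C$. Choose a constant multiple $r_1\ge20r$ of $r$ such that $|f|\le1/2$ for $|\t|\ge r_1$. There,
\[
\ell=-\tfrac12\log w+\tfrac12\log(1-|f|^2),\qquad |\ell^{(j)}|\ls|\t|^{-(j+1)Q}.
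\]
For $r_1\le s\le\pi/4$, write $\ell=\ell_1+\ell_2$ using a smooth cutoff, with $\ell_1$ supported in $|\t|\le2s$ and $\ell_2$ in $|\t|\ge s$. Then $\|\ell_2\|_{C^{j+1}}\ls s^{-(j+2)Q}$ and $\langle\ell_1\rangle=L+O(s^{-Q})$. Conjugation is convolution with $\Phi$, and it maps $C^{j+1}$ boundedly to $C^j$. Therefore
\begin{equation}\label{phase}
|\Psi^{(j)}(\t)-L\Phi^{(j)}(\t)|\ls s^{-(j+2)Q}+Ls|\t|^{-j-2}\qquad\hbox{for }|\t|\ge4s.
\end{equation}
Taking $s$ fixed and arbitrarily small, we get the convergence of $\Psi/L$. Taking $s=|\t|/4$, we get $|\Psi'|\ls L|\t|^{-3Q}$ for $|\t|\ge4r_1$. Now take $j=2$ and $s=L^{-\e/4}$, which exceeds $r_1$ by (\ref{slow}). For $|\t|\ge L^{-\e/24}$, the error in (\ref{phase}) is $O(L^{1/2}+L^{1-\e/12})$. Since $|\Phi''(\t)|\gtrsim\dist(\t,\pi\ZZ)$, the bound for $\Psi''$ follows.

Let $\chi_n$ be an even smooth cutoff, equal to $0$ for $|\t|\le4r_1$ and to $1$ for $|\t|\ge8r_1$, with $|\chi_n'|\ls1/r$. Set
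\[
a_\mu:=\chi_n\mu/|A|=\chi_n\,\mu w^{-1/2}(1-|f|^2)^{1/2}.
\]
The stated properties of $a_\mu$ and $\Xi_\mu'$ follow from the estimates above. By Lemma \ref{L1}, $1/A=\varphi-f\psi$, and hence
\begin{equation}\label{R}
R=(1-z)^{2K}/A+(1-z)^K\big((1-z)^Kf-T\big)\psi.
\end{equation}
Since $\|\psi\mu\|_2\le1$ and $|\mu/A|\le1$, we get $\|R\mu-\Xi_\mu\|_2\ls r^K\le n^{-24}$. By (\ref{Car}), statement (i) will follow once we show that $|(R\mu)'|\ls n^2$.

Fix $\t\ne0$ and let $h:=|\t|^{2Q}/n$. The function $\ell(\cdot)+\frac12\log w(\t)$ is at most $C$ within distance $\kappa_1|\t|^Q$ of $\t$, by (\ref{reg}) and the inequality $|A|^2\ge w$. It is at most $|\ell|+C$ elsewhere. For a point $\zeta$ of the disc with $|\zeta-e^{i\t}|\le4h$, the Poisson kernel is $O(1/n)$ outside that arc. Since $\|\ell\|_1\ls n$, we obtain $w(\t)^{1/2}/|A(\zeta)|\ls1$. By Lemma \ref{L1},
\[
w(\t)^{1/2}|\varphi(\zeta)|\ls\big|1-|\zeta|\big|^{-1}.
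\]
This also holds for $|\zeta|>1$ and $|\zeta-e^{i\t}|\le4h$, because $|\varphi(\zeta)|\le|\zeta|^{n+1}|\varphi(1/\bar\zeta)|$. The area mean inequality for $|\varphi|^{1/2}$ gives $w(\t)^{1/2}|\varphi|\ls1/h$ within distance $h$ of $e^{i\t}$. By Cauchy's estimate,
\[
w^{1/2}(|\varphi|+|\varphi'|+|\psi|+|\psi'|)\ls n^2|\t|^{-4Q}\quad\hbox{at }e^{i\t}.
\]
Since $|\mu'|\ls|\t|^{-Q}\mu$ and $K\ge5Q$, the factor $(1-z)^K$ in $R$ absorbs all negative powers of $|\t|$. This proves (i) and (ii).

The splitting of $\ell$ also gives $\w\ell(j)=L+O(Ls+s^{-Q})$, so $\w\ell(j)\sim L$ for fixed $j$. Since $A=\s\exp(-2\sum_{j\ge1}\w\ell(j)z^j)$, the first part of (iii) follows. The second part follows from (\ref{R}), as $\psi(0)=0$ and $|\psi A|\le2/(1-|z|)$. Finally, (iv) follows from (\ref{AB}) with
\[
F(1/z)=(1-1/z)^{2K}-z^{-2K}(1-z)^KT(z)f(1/z).\qquad\Box
\]

\subsection{Fourier coefficients and oscillating corrections}
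On $(0,\pi)$, the function $\Phi'=-1/(2\sin^2(\t/2))$ increases, and $\Phi''=\cos(\t/2)/(2\sin^3(\t/2))$. Let $\Omega:=(\pi\Phi''/2)^{1/2}$ there. Since $\GG(|1\pm z|)=1$, we have
\begin{equation}\label{Om}
\GG(\Omega)=\sqrt\pi.
\end{equation}

Fix a Laurent polynomial $p$ with real coefficients and without zeros for $\t\in(0,\pi)$. Let $p_0:=(1-z)^{2K}p$ and $u:=|p_0|/\Omega$. Fix a small $\eta>0$, and let $J:=[\eta/2,\pi-\eta/2]$. Let $\chi$ be an even smooth function that equals $0$ if $\dist(\t,\pi\ZZ)\le\eta$, equals $1$ if $\dist(\t,\pi\ZZ)\ge2\eta$, and is monotone on each remaining interval.

For real $k\in\Psi'(J)$, define $\t_k\in J$ and $\a_k$ by
\[
\Psi'(\t_k)=k,\qquad \a_k:=\Psi(\t_k)-k\t_k+\pi/4+\arg p_0(\t_k),
\]
with a smooth branch of the argument. By Lemma \ref{L3}(ii), $\t_k$ and $\a_k/L$ are bounded with all derivatives as functions of $k/L$, and
\begin{equation}\label{al}
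d\a_k/dk=-\t_k+O(1/L),\qquad -d^2\a_k/dk^2\asymp1/L.
\end{equation}
Let $V(\t,\a)$ be continuous, $2\pi$-periodic in $\a$, and supported in the interior of $J$ with respect to $\t$. We write
\[
[V]:=\sum_{k\in\ZZ\cap\Psi'(J)}V(\t_k,\a_k)z^k.
\]
Then
\begin{equation}\label{equi}
\frac1L\|[V]\|_\CC\to\int_J\|V(\t,\cdot)\|_1\,\Phi''(\t)\,d\t.
\end{equation}
Indeed, approximate $|V|$ uniformly by sums of functions $\beta(\t)e^{im\a}$ with smooth $\beta$. For $m=0$, we have a Riemann sum. For $m\ne0$, the sum over $k$ is $O(\sqrt L)$ by (\ref{al}), van der Corput's second derivative test \cite[Section V.4]{Z}, and summation by parts.

\begin{lemma}\label{L4}
Write $pRW=L^{-1/2}[\chi u\cos\a]+\Delta_W$ and $pR\d=\Delta_\d$. Then
\[
\limsup L^{-1/2}\|\Delta_\mu\|_\CC\le C_p\eta^{1/4}.
\]
If $p$ is divisible by $(1+z)^K$, then also $\limsup L^{1/2}\|\Delta_\mu\|_*\le C_p\eta$. The constant $C_p$ does not depend on $\eta$.
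\end{lemma}
{\em Proof}. By Lemma \ref{L3}(i), we may replace $R\mu$ by $\Xi_\mu$. By symmetry, the $k$th coefficient of $\chi p\Xi_\mu$ is
\[
\frac1\pi\Re\int_J\chi p_0a_\mu e^{i(\Psi-k\t)}d\t.
\]
For $|k|\le2\max_J|\Psi'|$, the phases $(\Psi-k\t)/L$ and the amplitudes are bounded in $C^\infty(J)$, and the second derivatives of the phases are bounded below. The stationary phase formula \cite[Theorems 7.7.1 and 7.7.5]{H} therefore applies uniformly. It gives $L^{-1/2}(\chi u)(\t_k)\cos\a_k+o(L^{-1/2})$ for $\mu=W$ and $k\in\Psi'(J)$, and $o(L^{-1/2})$ in the other cases. For larger $|k|$, two integrations by parts give $O(k^{-2})$. Hence this part contributes $o(L^{1/2})$ to $\|\Delta_\mu\|_\CC$ and $o(L^{-1/2})$ to $\|\Delta_\mu\|_*$.

The function $(1-\chi)p\Xi_\mu$ has $L_2$ norm at most $C_p\eta^{1/2}$, and its derivative is at most $C_pL$ for large $L$. So (\ref{Car}) gives the first bound.

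Suppose that $(1+z)^K$ divides $p$. The set where $\dist(\t,\pi\ZZ)\le L^{-\e/24}$ contributes $O(1/L)$ to each coefficient of $(1-\chi)p\Xi_\mu$. Split the rest of the support into dyadic intervals on which this distance is comparable to $s\le2\eta$. On such an interval, $|\Psi''|\gtrsim Ls$, and the supremum and variation of $(1-\chi)p_0a_\mu$ are at most $C_ps^2$. By van der Corput's lemma for integrals \cite[Section V.4]{Z}, its contribution is at most $C_ps^2(Ls)^{-1/2}$. Summation over $s$ gives the second bound. $\Box$

\medskip
The next lemma allows us to add harmonics to $\cos\a$. Those in case (a) will improve the predictor, and those in case (b) will improve the test signal in the lower bound.
\begin{lemma}\label{L5}
Let $m$ be a fixed integer, and let $\beta$ be a fixed smooth function supported in the interior of $J$. In each of the following cases, there is a Laurent polynomial $Z$ such that
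\[
\|ZW-[\beta\cos m\a]\|_\CC=o(1),\qquad\|\d Z\|_\CC=o(L),\qquad\|\d Z\|_*=o(1).
\]
\begin{itemize}
\item[(a)] If $0<d(m\t)<\t$ on the support of $\beta$, then $Z$ can be chosen as a polynomial of degree at most $n$ divisible by $z^\tau$.
\item[(b)] If $d(m\t)>\t$ on the support of $\beta$, then $Z$ can be chosen with $\w{Zw}(k)=0$ for $-\tau\le k\le n$.
\end{itemize}
\end{lemma}
{\em Proof}. By linearity and a partition of unity, it suffices to treat $D:=[\beta e^{im\a}]$, where $\beta$ is supported in a sufficiently short interval about a point $\t_*$ satisfying (a) or (b). Let $\gamma:=\Phi'(\t_*)-\Phi'(m\t_*)$. Since $\Phi'(\t)$ is an increasing function of $d(\t)$, we have $\gamma>0$ in case (a) and $\gamma<0$ in case (b).

Choose a closed arc $I\subset\TT\setminus\{1\}$ centred at $m\t_*$ on which $\Phi'$ varies by less than $|\gamma|/8$. Let the support of $\beta$ be so short that $\Phi'$ varies on it by less than $|\gamma|/8$, and $m\t$ stays in the middle third of $I$. Let $\chi_I$ be smooth, supported in $I$, and equal to $1$ on the middle two thirds of $I$.

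Call a function negligible if its norm in $\CC$ is $O(L^{-j})$ for every $j$. By the Poisson summation formula,
\[
D(e^{i\t})=\sum_{l\in\ZZ}\int\beta(\t_k)\exp\big(i(m\a_k+k(\t-2\pi l))\big)\,dk.
\]
By (\ref{al}), the derivative of the phase is $\t-2\pi l-m\t_k+O(1/L)$. Its modulus is $\gtrsim1+|l|$ for $\t$ in the support of $1-\chi_I$. Repeated integration by parts, applied to $D$ and $D'$, shows that $(1-\chi_I)D$ is negligible.

Let $\ww R$ and $\ww\Xi_\mu$ be constructed with $\ww n:=n-\lceil2\gamma L\rceil$ in place of $n$. By (\ref{slow}), $\ww n\sim n$ and $L(\ww n,\d)\sim L$. By Lemma \ref{L3}(ii) and integration by parts, $\chi_I/\ww\Xi_W$ has its frequencies within $|\gamma|L/4$ of $-L\Phi'(m\t_*)$, up to a negligible term. The frequencies of $D$ lie within $|\gamma|L/4$ of $L\Phi'(\t_*)$, and $\|D\|_\CC\ls L$. Therefore $\chi_ID/\ww\Xi_W$ differs by a negligible term from a Laurent polynomial $g$ with frequencies between $\gamma L/2$ and $3\gamma L/2$.

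Set $Z:=g\ww R$. Property (a) follows from $\deg\ww R\le\ww n+2K$. Property (b) follows since $\ww Rw$ has zero coefficients for $2K<k\le\ww n$, by Lemma \ref{L3}(iv).

By (\ref{Car}), the functions $\ww\Xi_\mu$ and $\chi_I/\ww\Xi_W$ have norms $O(\sqrt L)$ in $\CC$. Hence $\|g\|_\CC\ls L^{3/2}=o(n^2)$, and Lemma \ref{L3}(i) gives
\[
\|Z\mu-(\chi_I\mu/W)D\|_\CC=o(1).
\]
Since $\|\chi_I\d/W\|_\CC\ls\d$ and $\|D\|_*\ls1$, the three estimates follow. $\Box$

\subsection{Proofs of the prediction results}
{\em Proof of Theorem \ref{Th1}}. Let $\xi>0$. A competitor for $N(\t)$ remains a competitor at nearby points, so $N$ is upper semicontinuous. By Proposition \ref{propN} and monotone approximation, there is a continuous $N_1$ on $(0,\pi)$ such that
\[
N<N_1\le2,\qquad\GG(N_1)<2(1+\xi)/\sqrt\pi.
\]
For any $\eta$, a finite partition of unity on $J$ and convexity of the norm give a finite sum
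\[
U(\t,\a)=2\cos\a+\sum_m\beta_m(\t)\cos m\a,\qquad\|U(\t,\cdot)\|_1\le N_1(\t)\quad\hbox{for }\t\in J.
\]
Here each $\beta_m$ is smooth and supported in $\{\t:\ m\in\M(\t)\}$. In both bounds below, $p$ is chosen before $\eta$.

\medskip
{\em The upper bound.} By (\ref{Om}) and Szeg\H o's theorem for the bounded weight $|1-z|^{2K}N_1\Omega$, there is a polynomial $p$ with $p(0)=1$ and $\langle|p_0|N_1\Omega\rangle<2(1+\xi)$. The weight is even, so we may replace the coefficients of $p$ by their real parts. A slight dilation removes any zeros from $\TT$.

Let $Z$ be the sum of the polynomials given by Lemma \ref{L5}(a) for the functions $\chi u\beta_m/2$, and let
\[
P:=\s(pR+L^{-1/2}Z).
\]
Then $PW/\s=L^{-1/2}[\chi uU/2]+\Delta_W+o(1)$ in $\CC$. Since $\Phi''=2\Omega^2/\pi$,
\[
\int_0^\pi\tfrac12uN_1\Phi''\,d\t=\langle|p_0|N_1\Omega\rangle.
\]
By (\ref{equi}) and Lemmas \ref{L4} and \ref{L5},
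\begin{equation}\label{up}
\|PW\|_\CC+\d\|P\|_\CC\le\big(2(1+\xi)+2C_p\eta^{1/4}+o(1)\big)\s\sqrt L.
\end{equation}

Modulo $z^\tau$, we have $1/P\equiv(A/\s)/(pRA)$. Let $P_1$ be the Taylor polynomial of $1/P$ of degree $\tau-1$. By Lemma \ref{L3}(iii), $\|P_1\|_\CC\sim(2L)^{\tau-1}/(\tau-1)!$. We can write $PP_1=1-\sum_{k\ge\tau}c_kz^k$, and the degree is at most $n+O(1)$. The predictor $\sum_kc_kv(\tau-k)$ uses only observations at times $t\le0$. For $x=W\star y$, its error is
\[
(PP_1W\star y)(\tau)+\big((PP_1-1)\star(v-x)\big)(\tau).
\]
The modulus of this error is at most $\|P_1\|_\CC(\|PW\|_\CC+\d\|P\|_\CC)+\d$. Recall that $\d\le\s$, and that a bounded change of $n$ is immaterial by (\ref{slow}). Taking the upper limit in (\ref{up}), and then letting $\eta\to0$ and $\xi\to0$, we obtain the upper bound.

\medskip
{\em The lower bound.} The function
\[
V(\t):=\frac{4\,\Omega(\t)}{\pi N_1(\pi-\t)\,|1+z|^K|1-z|^{2K}}
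\]
is positive and continuous on $(0,\pi)$, tends to infinity at both ends, and satisfies $\GG(V)>2/(1+\xi)$. Truncate $V^2$ at a high level and approximate it from below by a positive even trigonometric polynomial. The Fej\'er--Riesz theorem gives a real polynomial $g$ without zeros in the closed disc such that $|g|\le V$ and $g(0)=\GG(|g|)>2/(1+\xi)$. Let
\[
p(z):=z^{-2K}(1+1/z)^Kg(1/z),\qquad U^*(\t,\cdot):=\frac\pi4\,U(\pi-\t,\cdot)*{\rm sign}\cos.
\]
Then $u(\t)\le4/(\pi N_1(\pi-\t))$, and therefore $|uU^*|\le1$ on $J$. Moreover, $U^*=\cos\a+\sum_m\beta_m^*(\t)\cos m\a$, where $d(m\t)>\t$ on the support of $\beta_m^*$ by (\ref{odd}).

Let $Z$ be the sum of the Laurent polynomials given by Lemma \ref{L5}(b) for the functions $\chi u\beta_m^*$. Let $S:=pR+L^{-1/2}Z$. Then $SW=L^{-1/2}[\chi uU^*]+\Delta_W+o(L^{-1/2})$ in $\CC$. By Lemmas \ref{L4} and \ref{L5},
\[
M:=\max\{\|SW\|_*,\|\d S\|_*\}\le(1+C_p\eta+o(1))L^{-1/2}.
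\]
Let $n_1:=3K+\deg g$. By Lemma \ref{L3}(iii),(iv) and Lemma \ref{L5}(b),
\[
\w{Sw}(k)=0\quad\hbox{for }1\le k\le n-n_1,\qquad|\w{Sw}(1-\tau)|\sim g(0)\,\s\frac{(2L)^{\tau-1}}{(\tau-1)!}.
\]
Define
\[
y(t):=\w{SW}(1-t)/M,\qquad x:=W\star y,\qquad v(t):=\w{Sw}(1-t)/M.
\]
Then $x\in\X_W$. Since $W$ is even, $x(t)=\w{SW^2}(1-t)/M$, and so $\|v-x\|_{\ell_\infty}\le\d$. The last $n-n_1$ observations up to time $0$ vanish for both pairs $(x,v)$ and $(-x,-v)$. As usual in optimal recovery, any predictor errs by at least $|x(\tau)|$ on one of them. Hence
\[
E_\tau(n-n_1,\d)\ge|v(\tau)|-\d\ge\left(\frac2{(1+\xi)(1+C_p\eta)}-o(1)\right)\frac{(2L)^{\tau-1}}{(\tau-1)!}\,\s\sqrt L.
\]
Using (\ref{slow}), and letting $\eta\to0$ and then $\xi\to0$, we obtain the lower bound.

\medskip
{\em Infinite memory.} For any given tolerance, the two bounds hold for all small $\d$ and all large finite $n$. Fix such a $\d>0$ and let $n\to\infty$, so that $L(n,\d)\to L(\infty,\d)$. The upper bound passes to the limit because $E_\tau(\infty,\d)\le E_\tau(n,\d)$. For the lower bound, take a coordinatewise convergent subsequence of the pairs $(y,v)$. Since $W\in\CC$, the signals $W\star y$ converge coordinatewise as well. The limiting pair satisfies the same constraints, and $v(t)=0$ for all $t\le0$. The same argument applies to it. $\Box$

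\medskip
{\em Proof of Proposition \ref{propB}}. As $\nu\to0$, the functions $1/G_\nu$ converge to $W$ in $L_2$, and their derivatives are uniformly bounded. By (\ref{Car}), they converge in $\CC$. If $x\in\BB$, then $x=(1/G_\nu)\star y_\nu$ with $\|y_\nu\|_{\ell_\infty}\le1$. A coordinatewise limit point of $y_\nu$ shows that $x\in\X_W$.

For the second inclusion, it suffices to bound $\|G_\nu W\|_\CC$. Let $\varrho:=|1-z|$ and $s:=\nu^{1/(2q)}$. We have
\[
F:=1-G_\nu W=1-e^{-g},\qquad g:=\frac{c\nu}{\varrho^q(\varrho^q+\nu)},\qquad|F'|\ls\frac{ge^{-g}}\varrho.
\]
If $\varrho\ge s$, then $g\le c(s/\varrho)^{2q}$. If $\varrho\le s$, then $g\ge(c/2)(s/\varrho)^q$, and so $|F'|\ls1/s$. Hence $\|F\|_2^2\ls s$ and $\|F'\|_2^2\ls1/s$. By (\ref{Car}), $\|F\|_\CC\ls1$. $\Box$

\medskip
{\em Proof of Corollary \ref{cor}}. We have $L(\infty,\d)=-\frac12\langle\log w\rangle$. The difference between $-\frac12\log w$ and $\min\{H,\lambda\}$ is bounded by $\frac12\log2$ and tends to zero for $\t\ne0$. This gives the formula for $L$. Let $\t_0\in(0,\pi)$ solve $H(\t_0)=\lambda$. For $q=1$, the integral equals
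\[
\lambda\t_0+c\log\cot(\t_0/4)=c\log(4e\lambda/c)+o(1).
\]
For $q=2$, it equals $\lambda\t_0+(c/2)\cot(\t_0/2)=2\sqrt{c\lambda}+o(1)$. It remains to apply Theorem \ref{Th1}. $\Box$

\section{Concluding remarks and further research}
\begin{enumerate}
\item Condition (i) of Definition \ref{def1} is necessary for the error to vanish. Taking $S=\varphi$ in the construction of the test signal gives $E_1(n,0)\ge\s(n,0)\ge\GG(W)$. For $W_{c,q}$ with $0<q<1$, this bound is positive.
\item The predictors constructed here depend on $W$, $n$ and $\d$. We do not know whether the constant $2$ can be attained without knowledge of $W$.
\item For the set $\BB$ from \cite{D23}, we have found the exact order of the error and the upper bound with constant $2$. The best constant for this smaller set is not determined here.
\item The proof gives no rate for the term $o(1)$ in Theorem \ref{Th1}. It does not cover growing horizons, several zeros, or functions $W$ that are not even.
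\end{enumerate}

\end{document}
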